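# The exact amount of bias tolerated by high-gain generalized Nash equilibrium seeking

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how much bias the generalized Nash equilibrium (GNE) seeking algorithm of Franci, Fabiani and Zino tolerates when it is run with a large consensus gain and small step-sizes. Let the susceptibilities be Lipschitz functions of the local estimates, with values in $[\sigma,1]$. Let the pseudogradient be strongly monotone and Lipschitz, with Jacobians whose numerical ranges lie within an angle $\vartheta$ of the positive real axis. If $\sigma\ge\tan(\vartheta/2)$, the algorithm converges globally under box and affine coupling constraints, on every connected undirected graph and for every condition number. If $\sigma<\tan(\vartheta/2)$, we construct a quadratic game with many agents and smooth susceptibilities, each depending on the agent's whole estimate, in which the iterates stay away from the equilibrium forever. In particular, the convergence theorem previously stated for every $\sigma>0$ does not hold in that generality.**

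## I. Introduction

Agents who cannot observe their opponents can still compute a generalized Nash equilibrium (GNE). Each one keeps an estimate of all decisions, averages it with those of its neighbors, and takes gradient steps on its own decision. In strongly monotone games this works once the averaging gain is large enough [2], [3].

Franci, Fabiani and Zino [1] made the averaging biased. Following the opinion model in [4], they multiply the disagreement perceived by an agent by a state-dependent susceptibility, and insert the result in a relaxed forward-backward (rFB) scheme [5]. They state that, with a large gain and small step-sizes, any positive lower bound $\sigma$ on the susceptibilities gives convergence [1, Th. 1]. We show that a further condition is needed, and we find the exact one in terms of the asymmetry of the game.

At high gain, bias acts as a state-dependent learning rate on each decision. Constant unequal rates are studied in [6] and in the theory of D-stability [7]. Varying or asynchronous rates are covered by diagonal dominance conditions [8], [9]. The closest sharp result that we know is [10, Th. 3.4–3.5]. It shows that gradient descent-ascent on an $\eta$-strongly monotone, $\ell$-Lipschitz problem tolerates relative errors of size $\varepsilon$, in the worst case, exactly when $\varepsilon<\eta/\ell$. This bound deteriorates with the condition number. Moreover, its necessity concerns errors of arbitrary direction, whereas bias only multiplies each partial gradient by a positive number.

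We measure the asymmetry of a game by an angle $\vartheta$, which is zero for potential games. Our contribution has three parts. First, we prove that gradient play with varying rates is stable if their relative variation satisfies $\varepsilon<\cos\vartheta$ (Proposition 1). One can always take $\cos\vartheta\ge\eta/\ell$, and the ratio of the two can be arbitrarily large. Second, we prove that the algorithm in [1], with Lipschitz susceptibilities, a large gain and small steps, converges globally if
$$\sigma\ge\tan(\vartheta/2)$$
(Theorem 1). Third, for every pair $(\sigma,\vartheta)$ violating this inequality, we construct a game and susceptibilities for which it fails in the same regime, on every connected graph (Theorem 2). If each agent has a single susceptibility for all coordinates, the threshold becomes $\tan^2(\vartheta/2)$ (Corollary 1).

Several ingredients come from elsewhere. The separation of consensus from learning is in the spirit of [3]. The stability proof is a noncausal multiplier argument in the tradition of [11], and uses the classical harmonic extension. The example starts from the function that is nearly extremal in conjugate function inequalities [12], and uses cyclic symmetry much as [13] does.

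*Notation:* $\mathrm N_\Omega$ is the normal cone of $\Omega$, $e_i$ is a standard basis vector, and $\mathrm i$ is the imaginary unit. The Hilbert transform $\mathcal H$ acts entrywise on $L^2(\mathbb R;\mathbb R^n)$, with Fourier multiplier $-\mathrm i\,\mathrm{sgn}(\cdot)$. It is a skew-adjoint isometry. The Fourier coefficients of a $2\pi$-periodic function $g$ are $\hat g(l)$. The letter $\Gamma$ denotes positive constants that may change from line to line.

## II. Problem formulation

There are $N\ge2$ agents and a collective decision $x\in\mathbb R^n$. The scalar coordinate $x_j$ is controlled by its *owner* $o(j)$ and ranges over a compact interval $\Omega_j$. Agent $i$ minimizes $J_i(x)$ over its own coordinates, subject to $x\in\Omega:=\prod_j\Omega_j$ and $Cx\le d$, where $d\in\mathbb R^m$. The pseudogradient $F$ has entries $F_j=\partial J_{o(j)}/\partial x_j$.

*Standing Assumption 1:* Each $J_i$ is convex and $\mathcal C^1$ in the coordinates of agent $i$. Slater's condition holds. The map $F:\mathbb R^n\to\mathbb R^n$ is $\eta$-strongly monotone and $\ell$-Lipschitz. □

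For a price vector $p\in\mathbb R^n$, let $x^\circ(p)$ be the unique solution of $0\in F(x)+p+\mathrm N_\Omega(x)$. The map $x^\circ$ is $1/\eta$-Lipschitz. The variational GNE (v-GNE) is the unique feasible $x^*$ such that $x^*=x^\circ(C^\top\lambda_0)$ and $\lambda_0^\top(d-Cx^*)=0$ for some $\lambda_0\ge0$ [14].

Agent $i$ holds an estimate $\hat x_i\in\mathbb R^n$ whose owned coordinates are its actual decisions. We stack these estimates in $\hat{\boldsymbol x}$. The susceptibility of agent $i$ on coordinate $j$ is $a_{ij}(\hat x_i)$.

*Standing Assumption 2:* The communication graph is undirected and connected, with positive edge weights, Laplacian $L$ and largest degree $d_{\max}$. The functions $a_{ij}:\Omega\to[\sigma,1]$ are Lipschitz, where $\sigma\in(0,1)$. □

We quantify asymmetry through the usual notion of a sectorial matrix [15].

*Definition 1:* A Lipschitz map has *angle at most* $\vartheta\in[0,\pi/2)$ if its Jacobian $Q$ satisfies, almost everywhere,
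$$|\mathrm{Im}\,w^*Qw|\le\tan\vartheta\;\mathrm{Re}\,w^*Qw,\qquad \mathrm{Re}\,w^*Qw\ge0\qquad\forall w\in\mathbb C^n.\tag{1}$$
□

*Remark 1:* The map $F$ has angle $0$ exactly when it is a gradient, and it always has angle at most $\arccos(\eta/\ell)$. The matrices satisfying (1) form a closed convex cone that contains the symmetric positive semidefinite matrices. Hence the property is preserved by sums, by mollification, and by uniform limits with a common Lipschitz constant. Since (1) passes to principal submatrices, mollifying shows that the property also survives freezing some coordinates and dropping the corresponding components. □

## III. GNE seeking as gradient play with varying rates

### A. The algorithm

Fix $\delta\in(0,1)$, a gain $c>0$, a primal step-size $\alpha>0$ and a dual step-size $\tau>0$. Let $v_j\in\mathbb R^N$ collect all estimates of $x_j$, and put $A_j^k=\mathrm{diag}_i(a_{ij}(\hat x_i^k))$. Let $C_i$ be $C$ with the columns not owned by $i$ set to zero. Set $\mathbf C=\mathrm{col}(C_i)$, $\boldsymbol d=\mathbf 1_N\otimes d/N$ and $L_m=L\otimes I_m$.

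Every variable has a relaxed copy, as in $\bar v^k=(1-\delta)v^k+\delta\bar v^{k-1}$. With step-sizes common to all agents, [1, Alg. 1] reads
$$v_j^{k+1}=P_j\big[\bar v_j^k-\alpha cA_j^kLv_j^k-\alpha f_j^ke_{o(j)}\big],\qquad f_j^k=F_j(\hat x^k_{o(j)})+p_j^k,\tag{2}$$
$$z^{k+1}=\bar z^k+\tau L_m\lambda^k,\qquad\lambda^{k+1}=\big[\bar\lambda^k+\tau(\mathbf Cx^k-\boldsymbol d-L_m\lambda^k-L_mz^k)\big]_+.\tag{3}$$
Here $p^k=\mathbf C^\top\lambda^k$, and $P_j$ projects the owner's entry onto $\Omega_j$. Initially $v_j^0,\bar v_j^{-1}\in\Omega_j^N$ and $\lambda^0,\bar\lambda^{-1}\ge0$.

*Remark 2:* The analysis in [1] uses the cocoercivity of the biased Laplacian [1, Lemma 2]. This fails already for one edge of unit weight and $A=\mathrm{diag}(1,\sigma)$. Indeed, $v^\top ALv=(v_1-\sigma v_2)(v_1-v_2)$ is negative when $\sigma v_2<v_1<v_2$. □

### B. Disagreement and weighted averages

Write $\kappa=\alpha c$ and $h=(1-\delta)\alpha$. We always require $\kappa\le(1-\delta)/(d_{\max}+1)$. Each entry of
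$$\bar v_j^k-\kappa A_j^kLv_j^k=\delta\bar v_j^{k-1}+\big((1-\delta)I-\kappa A_j^kL\big)v_j^k$$
is then a convex combination of entries of $v_j^k$ and $\bar v_j^{k-1}$. Thus all estimates remain in $\Omega$.

Let $E^k$ be the largest distance, over all $j$, from an entry of $v_j^k$ or $\bar v_j^{k-1}$ to $x_j^\circ(p^k)$. Since $x^\circ=\mathrm{proj}_\Omega(x^\circ-\alpha(F(x^\circ)+p))$,
$$\text{the entries of }v_j^{k+1},\bar v_j^k\text{ are within }(1+\alpha\ell\sqrt n)E^k\text{ of }x_j^\circ(p^k).\tag{4}$$

*Lemma 1:* There are $\kappa_0\in(0,(1-\delta)/(d_{\max}+1)]$ and $\Gamma$, depending only on $L,\sigma,\delta$, such that the following holds for $\kappa\le\kappa_0$. Let $L_\omega=L+\omega e_oe_o^\top$, with $\omega\in[0,1]$, have smallest positive eigenvalue $\gamma$. Suppose that
$$v^{k+1}=\bar v^k-\alpha(cA^kL_\omega v^k+r^k),\qquad\|r^k\|\le R,$$
where $A^k$ is diagonal with entries in $[\sigma,1]$. If $\omega=0$, entry $o$ may be anywhere in $[0,1]$. Then $U^k:=(\bar v^k)^\top L_\omega\bar v^k+\|v^k-\bar v^k\|^2$ satisfies
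$$U^k\le e^{-\sigma\gamma c\,kh/N}\,U^0+\Gamma R^2/(\gamma c^2).$$
□

*Proof:* Put $g=L_\omega\bar v^k$, $b=v^k-\bar v^k$ and $s=\kappa(A^kg+A^kL_\omega b+r^k/c)$. We have $g^\top A^kg\ge\sigma\|g\|^2/N$. For $\omega=0$ this follows from $g_o=-\sum_{i\ne o}g_i$.

Now $\bar v^{k+1}=\bar v^k-(1-\delta)s$ and $v^{k+1}-\bar v^{k+1}=-\delta s$. For small $\kappa$, Young's inequality gives
$$U^{k+1}-U^k\le-\|b\|^2-2(1-\delta)g^\top s+\Gamma\|s\|^2\le-\tfrac12\|b\|^2-\tfrac{(1-\delta)\sigma\kappa}{N}\|g\|^2+\Gamma\kappa\tfrac{R^2}{c^2}.$$
Use $\|g\|^2\ge\gamma(\bar v^k)^\top L_\omega\bar v^k$, take $\kappa_0$ so small that $\gamma\kappa_0\le1/2$ for all $\omega$, and iterate. ■

The owner's entry of $\bar v_j^k$ lies in $\Omega_j$, so the projection in (2) multiplies the owner's step by a number in $[0,1]$. Lemma 1 therefore applies to $v_j$, with $\omega=0$ and any bound $R$ on $|f_j^k|$. Call its energy $U_j^k$. All entries of $v_j^k$ and $\bar v_j^k$ are within $\Gamma(U_j^k)^{1/2}$ of one another.

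The step can also be written as
$$s_j^k:=\bar v_j^k-v_j^{k+1}=\alpha\big(cA_j^kLv_j^k+y_j^ke_{o(j)}\big),\qquad y_j^k\in f_j^k+\mathrm N_{\Omega_j}(x_j^{k+1}).\tag{5}$$
With $s_j^{-1}:=\bar v_j^{-1}-v_j^0$, we then have
$$|y_j^k|+\|s_j^k\|/\alpha\le\Gamma\big(|f_j^k|+c\,(U_j^k)^{1/2}\big),\qquad v_j^{k+1}-v_j^k=\delta s_j^{k-1}-s_j^k.\tag{6}$$

Let $q_j^k$ be the probability vector proportional to $(A_j^k)^{-1}\mathbf 1$, let $D_j^k$ be its entry $o(j)$, and put $\mu_j^k=(q_j^k)^\top\bar v_j^k$. Since $(q_j^k)^\top A_j^kL=0$ and the susceptibilities are Lipschitz,
$$|\mu_j^{k+1}-\mu_j^k+hD_j^ky_j^k|=|(q_j^{k+1}-q_j^k)^\top\bar v_j^{k+1}|\le\Gamma\|\hat{\boldsymbol x}^{k+1}-\hat{\boldsymbol x}^k\|\,(U_j^{k+1})^{1/2}.\tag{7}$$
Thus $D_j^k$ is the effective learning rate. It lies between
$$D_-=\frac1{1+(N-1)/\sigma}\qquad\text{and}\qquad D_+=\frac1{1+(N-1)\sigma}.\tag{8}$$
Note that $\sqrt{D_-/D_+}>\sigma$, and that $\sqrt{D_-/D_+}\to\sigma$ as $N\to\infty$.

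### C. Stability of the reduced flow

A gradient field does no work along a loop. The next lemma bounds the work done by a field of angle at most $\vartheta$.

*Lemma 2:* Let $G$ be Lipschitz, with angle at most $\vartheta$ and $G(0)=0$. For $\xi\in H^1(\mathbb R;\mathbb R^n)$ and $y=G(\xi)$,
$$|\langle y,\dot\xi\rangle_{L^2}|\le\tan\vartheta\,\langle y,\mathcal H\dot\xi\rangle_{L^2}.$$
□

*Proof:* By mollifying $G$, subtracting its value at $0$ and using dominated convergence, we may assume $G\in\mathcal C^1$. Let $X(t,s)$, $s>0$, be the Poisson extension of $\xi$. Then $X_s=-\mathcal HX_t$ and $X_{ss}=-X_{tt}$. In $H^1$, $X(\cdot,s)$ tends to $\xi$ as $s\to0$ and to $0$ as $s\to\infty$.

Define $I_1(s)=\int G(X)^\top X_t\,dt$ and $I_2(s)=-\int G(X)^\top X_s\,dt$. Let $Q$ be the Jacobian of $G$ at $X$, and put $w=X_t+\mathrm iX_s$. Integration by parts in $t$ gives
$$I_1'=\int(X_t^\top QX_s-X_s^\top QX_t)\,dt=\int\mathrm{Im}\,w^*Qw\,dt,$$
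$$-I_2'=\int(X_t^\top QX_t+X_s^\top QX_s)\,dt=\int\mathrm{Re}\,w^*Qw\,dt.$$
Hence $|I_1'|\le-\tan\vartheta\,I_2'$ by (1). Integrate over $s\in(0,\infty)$. ■

*Proposition 1:* Let $F^0$ be $\eta$-strongly monotone and $\ell$-Lipschitz, with angle at most $\vartheta$ and $F^0(0)=0$. Let $b(\xi)=\mathrm{col}(b_j(\xi_j))$, where each $b_j$ is Lipschitz and nondecreasing with $b_j(0)=0$. Let $D(t)$ be measurable and diagonal, with entries between any two positive numbers $D_-\le D_+$ such that $\sqrt{D_-/D_+}>\tan(\vartheta/2)$. Then every solution of
$$\dot\xi=-D(t)\big(F^0(\xi)+b(\xi)\big)\tag{9}$$
satisfies $T\|\xi(T)\|^2\le\Gamma_0\|\xi(0)\|^2$ for all $T>0$, where $\Gamma_0$ depends only on $\eta,\ell,\vartheta,D_\pm$. □

With $\varepsilon=(D_+-D_-)/(D_++D_-)$, the condition on the rates reads $\varepsilon<\cos\vartheta$.

*Proof:* All constants below are independent of $b$. Put $\Psi(\xi)=\sum_j\int_0^{\xi_j}b_j$, so that $0\le\Psi(\xi)\le\xi^\top b(\xi)$. Along (9),
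$$\tfrac{d}{dt}\|\xi\|^2\le\Gamma\|\xi\|^2-2D_-\Psi,\qquad\tfrac d{dt}\Psi\le\Gamma\|\xi\|^2-\tfrac12D_-\|b\|^2.\tag{10}$$
The first inequality gives a time $t_1\le1$ at which $\Psi\le\Gamma\|\xi(0)\|^2$. The second then gives a time $t_2\le2$ at which $\|\xi\|+\|b(\xi)\|\le\Gamma\|\xi(0)\|$.

Fix $T>t_2$. After time $T$, replace $D$ by $D_-I$, so that the solution decays exponentially. Before time $t_2$, replace $D$ by $D_-I$ and the curve by $(t-t_2+1)_+\,\xi(t_2)$. The new curve belongs to $H^1(\mathbb R;\mathbb R^n)$. With $y=F^0(\xi)+b(\xi)$, it satisfies $\dot\xi=-Dy+r$, where $r$ is supported on $[t_2-1,t_2]$ and $\|r\|_{L^2}\le\Gamma\|\xi(0)\|$. Here $\xi(0)$ still denotes the original initial value.

Write $\sqrt{D_-/D_+}=\tan(\phi/2)$, with $\vartheta<\phi\le\pi/2$. In $L^2$ we have $\|Dy\|^2+D_-D_+\|y\|^2\le(D_-+D_+)\langle y,Dy\rangle$. This implies the Kantorovich-type bound $\sin\phi\,\|y\|\|Dy\|\le\langle y,Dy\rangle$. Since $y$ and $\mathcal Hy$ are orthogonal and have equal norms, Bessel's inequality yields
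$$|\langle\mathcal Hy,Dy\rangle|\le\cot\phi\,\langle y,Dy\rangle.$$
Lemma 2 applies to $F^0+b$ by Remark 1, and gives
$$(1-\tan\vartheta\cot\phi)\,\langle y,Dy\rangle\le(1+\tan\vartheta)\,\|y\|\,\|r\|.$$
The factor on the left is positive, and $\eta\|\xi(t)\|\le\|y(t)\|$. Letting $T\to\infty$, we obtain $\int_0^\infty\|\xi\|^2dt\le\Gamma\|\xi(0)\|^2$ for the original solution.

We conclude as in [16]. This integral bound and (10) imply $\sup_t\|\xi(t)\|\le\Gamma\|\xi(0)\|$. Restarting at time $t$ gives $\|\xi(T)\|^2\le\Gamma\|\xi(t)\|^2$ for all $t\le T$. Integrate over $t\in[0,T]$. ■

## IV. Convergence analysis

We first freeze the prices. The estimate has to be uniform in $p$ and in the size of the initial error, so coordinates pressed hard against a bound are treated separately.

*Lemma 3:* Let $F$ have angle at most $\vartheta$, with $\sigma\ge\tan(\vartheta/2)$. There is $c_0$ such that, for each $c\ge c_0$ and $\alpha\le\kappa_0/c$, some integer $K$ has the following property. For every constant price $p$ and every initialization, (2) gives $E^K\le E^0/2$. □

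*Proof:* Translate so that $x^\circ(p)=0$. Put $f^\circ=F(0)+p$, $E=E^0$ and $M=c^{1/4}$. We may assume $E>0$ and $c\ge1$, so that $h\le\alpha\le1/c\le1$.

Let $k_0=\lceil1/h\rceil+1$. By (4), $E^{k_0}\le\Gamma_1E$ with $\Gamma_1=e^{3\ell\sqrt n/(1-\delta)}$. Proposition 1 applies to the bounds (8). Fix $T=16n\Gamma_0\Gamma_1^2$ and $K=k_0+\lceil T/h\rceil$. Below, $\Gamma$ is independent of $c,\alpha,p$ and the initialization, and $c$ is large. By (4),
$$E^k\le\Gamma E,\qquad|f_j^k-f_j^\circ|\le\Gamma E\qquad(k\le K).$$
Call coordinate $j$ *pinned* if $|f_j^\circ|>ME$, and *free* otherwise.

*Pinned coordinates.* By symmetry, assume $f_j^\circ>0$. Then $0$ is the left endpoint of $\Omega_j$, all entries of $v_j^k$ are nonnegative, and $f_j^k\ge ME/2$. Choose $\omega=M/(\Gamma c)\le1$ so that $c\omega x_j^k\le f_j^k$ for $k\le K$. With $o=o(j)$, (2) gives the entrywise inequalities
$$0\le v_j^{k+1}\le\delta\bar v_j^{k-1}+\big((1-\delta)I-\kappa A_j^kL_\omega\big)v_j^k.$$
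The matrix on the right is entrywise nonnegative. Hence $v_j$ is dominated by the solution of the corresponding linear recursion, with the same matrices $A_j^k$ and initial data.

Apply Lemma 1 to that solution, with $R=0$. We have $\gamma\ge\omega/\Gamma$, because $L_\omega\succeq\omega L_1$. For $k_0-1\le k\le K$ this gives
$$\|v_j^k\|^2+\|\bar v_j^k\|^2\le\Gamma c\,e^{-M/\Gamma}E^2\le E^2/c^2.\tag{11}$$
In this range, every entry of $s_j^k$ is at least the corresponding entry of $\kappa A_j^kLv_j^k$, and so at least $-\Gamma\alpha E$. Also, $(1-\delta)s_j^k=\bar v_j^k-\bar v_j^{k+1}$ telescopes. Therefore $\sum_{k=k_0-1}^{K-1}\|s_j^k\|\le\Gamma E$.

*Free coordinates.* Here $|f_j^k|\le2ME$. For $k_0-1\le k\le K$, Lemma 1 and (6) give
$$(U_j^k)^{1/2}\le\Gamma ME/c,\qquad|y_j^k|+\|s_j^k\|/\alpha\le\Gamma ME.$$
Combining both kinds of coordinates with (6) and the boundedness of $\Omega$, we get
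$$\sum_{k=k_0}^{K-1}\|\hat{\boldsymbol x}^{k+1}-\hat{\boldsymbol x}^k\|\le\Gamma ME\le\Gamma M.$$

*Comparison with the flow.* Assign to step $k\in\{k_0,\dots,K-1\}$ the time interval $[(k-k_0)h,(k-k_0+1)h]$. On the free coordinates, let $\zeta(t)$ start at $\mu^{k_0}$ and have derivative $\dot\zeta_j=-D_j^ky_j^k$ during step $k$. The errors in (7) add up to at most $\Gamma M^2E/c=\Gamma E/M^2$. Hence, during step $k$,
$$\text{the entries of }v_j^k,\ \bar v_j^k,\ v_j^{k+1}\text{ are within }\Gamma E/M^2\text{ of }\zeta_j(t).\tag{12}$$

Let $F^0$ consist of the free components of $F-F(0)$, with the pinned arguments frozen at $0$. Put $B_j=f_j^\circ+\mathrm N_{\Omega_j}$. By (5), (11) and (12),
$$y_j^k=F_j^0(\zeta(t))+\beta_j^k+O(E/M^2),\qquad\beta_j^k\in B_j(x_j^{k+1}),\quad|\beta_j^k|\le\Gamma ME.$$
For $\epsilon=M^{-3}$, consider the Yosida approximation
$$b_j(\xi_j)=\big(\xi_j-\mathrm{proj}_{\Omega_j}(\xi_j-\epsilon f_j^\circ)\big)/\epsilon.$$
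It is Lipschitz and nondecreasing, vanishes at $0$, and belongs to $B_j(\xi_j-\epsilon b_j(\xi_j))$. Let $\xi$ solve (9) with this $b$, the rates $D_j^k$, and $\xi(0)=\zeta(0)$.

Write $\Delta=\zeta_j-x_j^{k+1}-\epsilon\beta_j^k$, so that $|\Delta|\le\Gamma E/M^2$. Monotonicity of $B_j$ gives
$$(\zeta_j-\xi_j)(\beta_j^k-b_j)\ge\Delta(\beta_j^k-b_j)+\epsilon(\beta_j^k-b_j)^2\ge-\frac{\Delta^2}{4\epsilon}\ge-\frac{\Gamma E^2}{M}.$$
Consequently $\frac d{dt}\|\zeta-\xi\|^2\le\Gamma\|\zeta-\xi\|^2+\Gamma E^2/M$. Gronwall's lemma yields $\|\zeta-\xi\|\le\Gamma E/\sqrt M$.

At the final time, $\|\xi\|\le E/4$ by Proposition 1 and the choice of $T$. Together with (11) and (12), this gives $E^K\le E/4+\Gamma E/\sqrt M$, which is at most $E/2$ for large $c$. ■

We can now let the prices move.

*Theorem 1:* Let $F$ have angle at most $\vartheta$, with $\sigma\ge\tan(\vartheta/2)$. For each $c\ge c_0$ and $\alpha\le\kappa_0/c$ there is $\tau_0>0$ such that the following holds for all $\tau\le\tau_0$. From every initialization of (2)–(3), all estimates $\hat x_i^k$ converge to the v-GNE $x^*$, and $(z^k,\lambda^k)$ converges. □

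*Proof:* Here $\Gamma$ may depend on $c$ and $\alpha$, but not on $\tau$ or the initialization.

*Primal estimates.* The update (2) is Lipschitz in the state and the price, and $x^\circ$ is Lipschitz. Comparing with a run whose price is frozen at $p^k$, Lemma 3 gives
$$E^{k+K}\le\tfrac12E^k+\Gamma\sum_{l=k}^{k+K-1}\|p^{l+1}-p^l\|.$$
Square and sum, recalling that $\Omega$ is bounded. For every integer $t$,
$$\sum_{k\le t}(E^k)^2\le\Gamma+\Gamma\sum_{k<t}\|p^{k+1}-p^k\|^2.\tag{13}$$

Write $w=(z,\lambda)$. Call $w^*=(z^*,\lambda^*)$ a *dual solution* if $\lambda^*\ge0$, $L_m\lambda^*=0$, $x^\circ(\mathbf C^\top\lambda^*)=x^*$, and $\varrho:=\boldsymbol d-\mathbf Cx^*+L_mz^*$ is nonnegative and orthogonal to $\lambda^*$. One exists: take $\lambda^*=\mathbf 1_N\otimes\lambda_0$, and use connectivity to choose $z^*$ with $\varrho=\mathbf 1_N\otimes(d-Cx^*)/N$. Fix any dual solution, and let tildes denote deviations from $x^*$, $w^*$ and $\mathbf C^\top\lambda^*$.

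By (4) and (5), $\|y^{k-1}\|\le\Gamma E^{k-1}$. Thus $F(x^k)+p^{k-1}+\mathrm N_\Omega(x^k)$ contains a vector of norm at most $\Gamma E^{k-1}$. Strong monotonicity and Young's inequality give
$$-\langle\tilde x^k,\tilde p^{k+1}\rangle\ge\tfrac\eta2\|\tilde x^k\|^2-\Gamma(E^{k-1})^2-\Gamma\|p^{k+1}-p^{k-1}\|^2.\tag{14}$$

*Dual estimates.* The update (3) is the projection of $\bar w^k-\tau g^k$, where
$$g^k=\big(-L_m\lambda^k,\ \varrho-\mathbf C\tilde x^k+L_m\lambda^k+L_m\tilde z^k\big).$$
Put $\Delta^k=w^{k+1}-\bar w^k$. Then $\bar w^{k+1}=\bar w^k+(1-\delta)\Delta^k$ and $w^{k+1}-w^k=\Delta^k-\delta\Delta^{k-1}$. The projection inequality $\langle\Delta^k+\tau g^k,\tilde w^{k+1}\rangle\le0$ implies
$$\|\bar w^{k+1}-w^*\|^2\le\|\bar w^k-w^*\|^2-(1-\delta^2)\|\Delta^k\|^2-2(1-\delta)\tau\langle g^k,\tilde w^{k+1}\rangle.$$
With $\Theta^k=\langle\tilde z^k,L_m\lambda^k\rangle$, direct expansion gives
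$$\begin{aligned}\langle g^k,\tilde w^{k+1}\rangle={}&\varrho^\top\lambda^{k+1}-\langle\tilde x^k,\tilde p^{k+1}\rangle+\Theta^{k+1}-\Theta^k\\&+\big[\langle L_m\lambda^k,\lambda^{k+1}\rangle-\langle z^{k+1}-z^k,L_m(\lambda^k+\lambda^{k+1})\rangle\big].\end{aligned}$$
The first term is nonnegative. The bracket is at least $-\Gamma\|w^{k+1}-w^k\|^2$, by Young's inequality and $\|L_m\lambda\|^2\le\|L\|\,\lambda^\top L_m\lambda$.

Set $V^k=\|\bar w^k-w^*\|^2+2(1-\delta)\tau\Theta^k$. Using (14), for $k\ge1$,
$$V^{k+1}-V^k\le-(1-\delta^2)\|\Delta^k\|^2-(1-\delta)\tau\eta\|\tilde x^k\|^2+\Gamma\tau\epsilon^k,\tag{15}$$
where $\epsilon^k=(E^{k-1})^2+\|w^{k+1}-w^k\|^2+\|w^k-w^{k-1}\|^2$.

*Conclusion.* By (13), $\sum_{k=1}^t\epsilon^k\le\Gamma+\Gamma\sum_{k=-1}^t\|\Delta^k\|^2$. For small $\tau$ we also have $V^{t+1}\ge\frac12\|\bar w^{t+1}-w^*\|^2-\Gamma\tau\|\Delta^t\|^2$. Sum (15), with $\tau_0$ so small that $(1-\delta^2)\|\Delta^k\|^2$ absorbs the terms $\Gamma\tau\|\Delta^k\|^2$.

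It follows that $w^k$ is bounded and that $\|\Delta^k\|^2$, $\|\tilde x^k\|^2$ and $\epsilon^k$ are summable. Thus $x^k\to x^*$ and $E^k\to0$, so all estimates converge to $x^*$.

Passing to the limit in (3), every cluster point of $w^k$ is a dual solution. Take one as $w^*$. By (15), $V^k$ converges, and its limit along a subsequence is $0$. Since $\tau L_m\lambda^k=z^{k+1}-\bar z^k\to0$, we have $\Theta^k\to0$. Hence $w^k\to w^*$. ■

In particular, Theorem 1 covers all potential games for every $\sigma>0$. It covers all games satisfying Standing Assumption 1 when $\sigma^2\ge(\ell-\eta)/(\ell+\eta)$.

## V. A matching example

We now show that the threshold cannot be lowered. We first design the partial gradient $g$ and the velocity $-u$ of each player as functions of time, and then build a game that produces them.

Fix $\vartheta\in(0,\pi/2)$ and $R>\cot(\vartheta/2)$. Call a pair $(g,u)$ of real trigonometric polynomials *admissible* if $g\not\equiv0$ and $u=ag$ for a smooth periodic function $a$ with values in $[1/R,R]$. The *cross-spectrum* of a finite family of pairs is
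$$S(l)=\sum_{(g,u)}\hat u(l)\,\overline{\hat g(l)}.$$

*Lemma 4:* For some integer $M$, there is a finite family of admissible pairs, containing only odd frequencies of modulus at most $8M+1$, such that
$$\mathrm iS(1)\in(0,\infty),\qquad\mathrm iS(l)\in e^{\mathrm i\vartheta}(0,\infty)\quad(l=3,5,\dots,8M+1).$$
□

*Proof:* *A singular pair.* Put $\psi=\pi/4-\vartheta/2$. As $\beta\uparrow\pi/4$, the ratio $\sin(\beta+\psi)/\sin(\beta-\psi)$ tends to $\cot(\vartheta/2)$. Choose $\beta\in(\psi,\pi/4)$ for which it is at most $R$, and let
$$\Phi(z)=\Big(\frac{1+z}{1-z}\Big)^{2\beta/\pi},\qquad g=\mathrm{Im}\big(e^{\mathrm i\psi}\Phi(e^{\mathrm it})\big),\qquad u=\mathrm{Im}\big(e^{-\mathrm i\psi}\Phi(e^{\mathrm it})\big).$$
The exponent is below $1/2$, so $\Phi$ belongs to the Hardy space $H^2$ of the disk. Its argument is $\pm\beta$ for $\pm t\in(0,\pi)$. Therefore $u=ag$, where $a$ takes two values, the above ratio and its reciprocal.

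Since $\Phi(0)=1$ and $\Phi$ has no negative frequencies, this pair has cross-spectrum
$$S_\infty(0)=-\sin^2\psi<0,\qquad S_\infty(l)=-\mathrm ie^{\mathrm i\vartheta}|\hat g(l)|^2\quad(l\ge1).$$
Thus $g$ and $u$ have the same sign almost everywhere, while their means have opposite signs. This negative term will pay for the approximation errors.

*Approximation and correction.* Let $g_M,a_M$ be the Fejér means of $g,a$ of degree $M$. The pair $(g_M,a_Mg_M)$ is admissible and tends to $(g,u)$ in $L^2$. By Cauchy–Schwarz, its cross-spectrum $S_M$ satisfies $\sum_l|S_M(l)-S_\infty(l)|\to0$. For $1\le l\le2M$, put
$$r_l=S_\infty(l)-S_M(l)-\mathrm ie^{\mathrm i\vartheta}M^{-2}.$$
Then $\sum_l|r_l|\to0$.

Define $\epsilon\in(0,1/2)$ by $(1+2\epsilon)/(1-2\epsilon)=R$. For each $r_l\ne0$, add the admissible pair
$$\epsilon^{-1}|r_l|^{1/2}\,\big(1+2\epsilon\cos lt,\ \ 1+2\epsilon\cos(lt+\arg r_l)\big).$$
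It contributes $r_l$ at frequency $l$, $|r_l|/\epsilon^2$ at frequency $0$, and nothing at other positive frequencies. For large $M$, the resulting family has degree at most $2M$ and satisfies
$$S(0)=:-s_0<0,\qquad \mathrm iS(l)\in e^{\mathrm i\vartheta}(0,\infty)\quad(1\le l\le2M).$$

*Removing the means.* Replace every function $g(t)$ in the family by $2g(4t)\cos t$, and likewise every $u$. The pairs stay admissible, and the coefficient at $l$ is copied to $4l-1$ and $4l+1$. The claim now holds for $l\ge3$, while $S(1)=-s_0$.

Finally, add the admissible pair $2\sqrt{s_0}\,\big(\cos t,\ (1+2\epsilon\sin2t)\cos t\big)$. Its only contribution at positive frequencies is $s_0(1-\mathrm i\epsilon)$, at $l=1$. Hence $\mathrm iS(1)=\epsilon s_0$. ■

*Proposition 2:* For infinitely many $N$, there are a matrix $Q\in\mathbb R^{N\times N}$ satisfying (1) and $Q+Q^\top\succ0$, and smooth $2\pi$-periodic functions $X(t)$ and $D_0(t)$, such that
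$$\dot X=-D_0(t)QX.$$
The matrix $D_0(t)$ is diagonal with entries in $[1/R,R]$. Some complex-valued linear form $\mathcal L$ satisfies $\mathcal L(X(t))=e^{\mathrm it}$ for all $t$. At some time, all entries of $QX(t)$ are nonzero. □

*Proof:* Stack the $\nu$ pairs of Lemma 4 into vector functions $g,u$. Let $x$ be the zero-mean primitive of $-u$, so that $\hat x(l)=\mathrm i\hat u(l)/l$. Put $\vartheta_1=0$ and $\vartheta_l=\vartheta$ for odd $3\le l\le8M+1$.

For each of these positive odd $l$, the vector $\gamma_l=e^{\mathrm i\vartheta_l}\hat g(l)$ satisfies $\gamma_l^*\hat x(l)=e^{-\mathrm i\vartheta_l}\mathrm iS(l)/l>0$. Define
$$Q_l=e^{-\mathrm i\vartheta_l}\left(\frac{\gamma_l\gamma_l^*}{\gamma_l^*\hat x(l)}+I-\frac{\hat x(l)\hat x(l)^*}{\|\hat x(l)\|^2}\right).$$
The matrix in parentheses is Hermitian positive definite, and $Q_l\hat x(l)=\hat g(l)$.

Take any integer $P>16M+2$ and put $N=\nu P$. Set $Q_{-l}=\overline{Q_l}$, and $Q_l=I$ for the remaining residues modulo $P$. With $\chi_l=(e^{2\pi\mathrm ils/P})_{s=0}^{P-1}$, let
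$$Q=\frac1P\sum_{l\bmod P}Q_l\otimes\chi_l\chi_l^*,\qquad X(t)=\sum_l\hat x(l)\otimes\chi_l\,e^{\mathrm ilt}.$$
The matrix $Q$ is real and unitarily similar to the direct sum of the $Q_l$. Hence it satisfies (1) and $Q+Q^\top\succ0$.

The entries of $X(t)$ and $QX(t)$ are those of $x$ and $g$ at the times $t+2\pi s/P$. Admissibility therefore provides $D_0$. The entries of $QX$ are nonzero trigonometric polynomials, so they have finitely many zeros per period. Finally, the $\chi_l$ are orthogonal, so a multiple of the inner product with $\hat x(1)\otimes\chi_1$ serves as $\mathcal L$. ■

*Theorem 2:* Let $\vartheta\in(0,\pi/2)$ and $0<\sigma<\tan(\vartheta/2)$. For infinitely many $N$ there exist:

- a quadratic game with $N$ scalar decisions that satisfies Standing Assumption 1 and has angle at most $\vartheta$;
- smooth susceptibilities with values in $[\sigma,1]$;
- a constant $\epsilon_*>0$,

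with the following property. For every connected graph and every $\delta\in(0,1)$ there is $c_1$ such that, whenever $c\ge c_1$, $\alpha\le\kappa_0/c$ and $\tau>0$, the iterates of (2)–(3) satisfy
$$\|x^k-x^*\|\ge\epsilon_*\qquad\text{for all }k,$$
for a nonempty open set of primal initial conditions and zero dual initial conditions. □

*Proof:* *The game.* Choose $R$ with $\cot(\vartheta/2)<R<1/\sigma$. In Proposition 2, take $N$ so large that the bounds (8) satisfy $D_+/D_->R^2$. Multiply $D_0$ by $\sqrt{D_-D_+}$ and divide $Q$ by the same number. The entries of $D_0$ now lie in $(D_-,D_+)$. Scale $X$, and $\mathcal L$ inversely, so that the orbit lies in the interior of $\Omega=[-1,1]^N$. Let
$$J_i(x)=\tfrac12Q_{ii}x_i^2+x_i\sum_{j\ne i}Q_{ij}x_j,$$
with the inactive coupling constraint $\sum_ix_i\le2N$. Then $F(x)=Qx$ and $x^*=0$. The dual variables remain zero in (3).

*An attracting orbit.* Where $\mathcal L(x)\neq0$, put
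$$\varphi(x)=\arg\mathcal L(x),\qquad e(x)=x-X(\varphi(x)),\qquad Y_0(x)=-D_0(\varphi(x))Qx.$$
Choose a smooth periodic $\beta\ge0$ of mean $1$, supported where no entry of $QX$ vanishes. For $\Lambda>0$, consider the field $Y=Y_0-\Lambda\beta(\varphi)e$.

The number $\mathcal L(e)$ is a real multiple of $\mathcal L(x)$, so $\nabla\varphi^\top e=0$. Along $Y$, near the orbit, we therefore have
$$\dot\varphi=1+O(\|e\|),\qquad\|\dot e+\Lambda\beta(\varphi)e\|=\|Y_0(x)-X'(\varphi)\dot\varphi\|\le\Gamma_2\|e\|,$$
with $\Gamma_2$ independent of $\Lambda$. Set $\Lambda=\Gamma_2+1$ and
$$W(x)=\|e(x)\|^2\exp\Big(2\Lambda\int_0^{\varphi(x)}(\beta(t)-1)\,dt\Big).$$
This function is smooth where $\mathcal L\ne0$, and $\nabla W^\top Y\le(-2+O(\|e\|))W$.

For small $\epsilon_0>0$, the set $\mathcal T=\{W\le\epsilon_0\}$ is a compact neighborhood of the orbit in the interior of $\Omega$. On it, $|\mathcal L|\ge1/2$ and $\nabla W^\top Y\le-W$.

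*The susceptibilities.* Near the orbit, $Y(x)=-D(x)Qx$, where $D(x)$ is diagonal with entries
$$D_j(x)=[D_0(\varphi)]_{jj}+\Lambda\beta(\varphi)\,[e(x)]_j/[Qx]_j,$$
and the last term is zero outside the support of $\beta$. Decrease $\epsilon_0$ so that these functions are smooth, with values in $(D_-,D_+)$, on a neighborhood of $\mathcal T$. Using a cutoff, extend them from $\mathcal T$ smoothly to $\mathbb R^N$ with values in the same interval.

By (8), $r_j:=(1/D_j-1)/(N-1)$ lies in $(\sigma,1/\sigma)$. Define
$$a_{jj}=\sqrt{\sigma r_j},\qquad a_{ij}=\sqrt{\sigma/r_j}\quad(i\ne j).$$
These functions are smooth and take values in $[\sigma,1]$. When all estimates equal $x$, the effective rate of coordinate $j$ is $1/(1+(N-1)r_j(x))=D_j(x)$.

*The iterates.* Start all estimates and relaxed copies at distance less than $\alpha$ from $X(0)$. Below, constants are independent of $c$, $\alpha$ and $k$. The $f_j^k$ are bounded and $U_j^0\le\Gamma/c^2$. Lemma 1 and (6) thus give
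$$U_j^k\le\Gamma/c^2,\qquad\|\hat{\boldsymbol x}^{k+1}-\hat{\boldsymbol x}^k\|\le\Gamma\alpha$$
for all $k$. Hence all estimates at times $k$ and $k+1$ are within $\Gamma/c$ of $\mu^k$.

Suppose that $\mu^k\in\mathcal T$ and $c$ is large. Then $x^{k+1}$ is interior to $\Omega$, so $y^k=f^k$. By (7),
$$\mu^{k+1}=\mu^k+hY(\mu^k)+O(h/c).$$
Since $h\le1/c$, Taylor's formula gives $W(\mu^{k+1})\le(1-h)W(\mu^k)+\Gamma h/c$. This is at most $\epsilon_0$ once $c\ge\Gamma/\epsilon_0$.

For large $c$ we also have $\mu^0\in\mathcal T$. By induction, $\mu^k\in\mathcal T$ for every $k$. Hence $|\mathcal L(x^k)|\ge1/4$, which proves the claim. ■

*Remark 3:* The gain can be arbitrarily large and the steps arbitrarily small, so Theorem 2 contradicts [1, Th. 1]. This happens for every $\sigma<1$, by taking $\vartheta$ close to $\pi/2$. Our susceptibilities depend on the whole local estimate, as [1, Standing Assumption 5] permits. The example says nothing about the narrower class in which $a_{ij}$ depends only on the estimate of $x_j$, which contains the three attitudes simulated in [1]. □

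The same arguments treat the agent-wise model suggested in [1, Rem. 2].

*Corollary 1:* Restrict the susceptibilities to the form $a_{ij}=a_i(\hat x_i)$. The conclusion of Theorem 1 holds if $\sigma>\tan^2(\vartheta/2)$. The conclusion of Theorem 2 holds if $\sigma<\tan^2(\vartheta/2)$. □

*Proof:* The effective rates are now $\gamma/a_{o(j)}$, with a common factor $\gamma=(\sum_i1/a_i)^{-1}\in[\sigma/N,1/N]$. In (9), this factor is a change of time. Proposition 1 thus applies with the bounds $1$ and $1/\sigma$, after multiplying $\Gamma_0$ by $N/\sigma$. The rest of Section IV is unchanged.

For the converse, take $\cot(\vartheta/2)<R<\sigma^{-1/2}$. Construct $D(x)$ as in Theorem 2, with entries in $(1,1/\sigma)$, and put $a_i=1/D_i$. The reduced field is $\gamma Y$, which satisfies $\nabla W^\top(\gamma Y)\le-(\sigma/N)W$ on $\mathcal T$. The same induction applies. ■

## VI. Conclusion

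For Lipschitz susceptibilities, a large consensus gain and small steps, the biased rFB algorithm converges in all games of angle at most $\vartheta$ satisfying our standing assumptions if and only if $\sigma\ge\tan(\vartheta/2)$. The graph and the condition number affect the required gain and steps, but not this threshold.

Some questions remain. Our bounds on the gain and the dual step-size are not explicit, and the example may need many agents. The exact threshold for a fixed $N$ is therefore open, as is the equality case in Corollary 1. Discontinuous susceptibilities and bias in the dual updates are also outside our analysis.
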